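# Worst-case fragility of Metropolis-within-Gibbs schemes under perturbations of the target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ascolani, Roberts and Zanella transfer conductance bounds between nearby targets, and from the Gibbs sampler to Metropolis-within-Gibbs (MwG) schemes. With $d$ blocks, their bounds need two errors to be $O(1/d)$: the total variation distance between the targets, and the mass of the set where the conditional updates are uncontrolled. We study how far this requirement can be relaxed. For every target with a density and every $\varepsilon\in[20/d,1)$, we construct a random scan MwG scheme whose conditional fluxes are within a factor $1-\varepsilon$ of the Gibbs ones. The scheme splits into two halves when a set of mass at most $5/(\varepsilon d)$ is removed from the target. Suppose now that the log-density has bounded Hessian and that the rescaled Cheeger constant is bounded below. For $\varepsilon\le1/2$, the smallest perturbation that can split a scheme of this accuracy into two macroscopic parts then has order $1/\max\{\sqrt d,\varepsilon d\}$. If the conditional updates are instead controlled under the perturbed target, both errors may be as large as a constant times $d^{-1/2}$. This last threshold is optimal jointly in $d$ and the Cheeger constant. No convexity is assumed, and the constants do not depend on the dimensions of the blocks.

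## 1 Introduction

The analysis of a coordinate-wise sampler for a Bayesian model often involves two replacements. The posterior is replaced by a simpler distribution, such as its Gaussian limit. The Metropolis updates are replaced by exact conditional draws, which turns a Metropolis-within-Gibbs (MwG) scheme into a Gibbs sampler (GS).

Ascolani, Roberts and Zanella [ARZ24] justify both replacements in terms of approximate conductance. Each costs an additive error. The first is proportional to the total variation distance between the targets, and the second to the mass of a set on which the updates may be poor. In their two-block hierarchical models it is enough that these errors vanish. With $d$ blocks the conductance is at most of order $1/d$, so the errors must be smaller than that.

We show that the need for this restriction depends on the target for which the conditional updates are checked. If they are checked only for the simpler target, the order $1/d$ cannot be improved, even for a standard Gaussian and updates within one percent of exact. If they are checked for the actual target, and the simpler one is smooth with good isoperimetry, the correct order is $d^{-1/2}$.

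### 1.1 Motivating example: removing a single state

Let $e_1,\dots,e_d$ be the unit vectors of $\mathbb Z^d$, with $d\ge2$. Give weight $1$ to the origin and to each $\pm e_i$, and weight $1/d$ to each $-e_i-e_j$ with $i<j$. Call the normalized distribution $\pi$.

Consider the MwG scheme that proposes $x_i+1$ and $x_i-1$ with probability $1/4$ each. Write $P_\mu$ for this scheme run on a target $\mu$, and $G_\mu$ for the GS. The conditional conductance $\kappa$ and the $s$-conductance $\Phi_s$ are recalled in Section 2.

**Proposition 1.** *We have $\kappa(P_\pi,\mathbb Z^d)\ge1/4$. For every $\mu$ and $s\in(0,1/2)$,*
$$\Phi_s(G_\mu)\ge\frac1{28d}\Big(1-\frac{15\|\mu-\pi\|_{TV}}s\Big).$$
*However, $\mu=\pi(\cdot\mid x\ne0)$ satisfies $\|\mu-\pi\|_{TV}=2/(5d+1)$ and $\Phi_s(P_\mu)=0$ for all $s\le2/5$.*

On $\pi$, the two samplers have comparable conductance by [ARZ24, Corollary 1]. The GS survives all perturbations below a constant size, while one of size $O(1/d)$ disconnects MwG.

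### 1.2 Objective and structure of the paper

Section 2 fixes notation and states our regularity assumption (S), which asks for a bounded Hessian and a rescaled Cheeger constant $h>0$.

Section 3 shows that every target with a density admits almost exact MwG schemes that are similarly fragile (Theorem 1). Under (S) we prove a converse (Theorem 2). For fixed $s$, $h$ and accuracy $\varepsilon\le1/2$, the two results give the worst-case threshold $1/\max\{\sqrt d,\varepsilon d\}$ up to constants (Corollary 1).

Section 4 considers updates that are controlled under the perturbed target, outside an exceptional set. Under (S), both error terms of [ARZ24] can then be divided by $\sqrt d$, with a leading term of order $h/d$ (Theorem 3). Gaussian examples attain the resulting threshold $h/\sqrt d$ (Proposition 2).

Section 5 gives the isoperimetric inequality behind the positive results. Further examples and all proofs are in the appendices.

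### 1.3 Related literature

The closest perturbation results are [ARZ24, Theorems 2 and 3] and [AZ24, Proposition 2.2]. Both need a total variation error of order $1/d$. The comparisons and rates in [QJW25, KJQ26, ALZ24, SZ25] concern a fixed target. A square-root gain appears in [LLS23] for a different question, namely how errors in the kernel affect the invariant law of a graphical model.

The scale $d^{-1/2}$ is familiar from isoperimetry on the hypercube [Tal93, KMS18]. Fernandez [Fer23] proved that it is the order of the mass needed to separate two large sets with respect to coordinate moves, for cubes and non-atomic product measures. He also showed that no uniform measure does better. Convex bodies are treated in [Fer26], smooth strongly log-concave targets in [Wad24], and finite spin systems under Dobrushin conditions in [CCZ26]. Without convexity, the random scan conductance bounds of [GDK25] decay at least as fast as $(d\log d)^{-2}$. Under (S), Theorem 3 gives the order $1/d$.

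Several ingredients of our proofs are borrowed. Induction by revealing one coordinate goes back to [LY93] and underlies spectral independence [ALO20]. Combining random restrictions with a bound on one-coordinate projections is the approach of [EKLM22] on the hypercube. Divergence-form test functions are used for coordinate hit-and-run in [KV26]. Conditioning on a noisy copy of the state is the device behind the proximal sampler [LST21].

## 2 Conductance and coordinate-wise MCMC

Except in the discrete examples, $\mathcal X=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_d}$. All sets and functions are Borel. A *fibre* in direction $i$ is a set obtained by fixing $x_{-i}$, and $\mu_i(\cdot\mid x_{-i})$ is the conditional law of $\mu$ on it.

For a $\mu$-reversible kernel $P$, the flux and the $s$-conductance are
$$P(\partial A)=\int_AP(x,A^c)\,\mu(dx),\qquad \Phi_s(P)=\inf_{s<\mu(A)\le1/2}\frac{P(\partial A)}{\mu(A)},$$
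where an empty infimum is set to $1$. Unless stated otherwise, $s\in(0,1/2)$.

A *coordinate-wise kernel* for $\mu$ is $P=d^{-1}\sum_iP_i$, where $P_i$ acts on each fibre in direction $i$ through a $\mu_i(\cdot\mid x_{-i})$-reversible kernel $P_i^{x_{-i}}$. We assume positive semi-definiteness only where we say so. Following [ARZ24], the conditional conductance on $K\subseteq\mathcal X$ is
$$\kappa(P,K)=\min_i\inf_{x\in K}\Phi_0\big(P_i^{x_{-i}}\big).$$
Exact conditional draws give the GS $G_\mu$, for which $\kappa(G_\mu,\mathcal X)\ge1/2$.

With $\delta=\|\mu-\pi\|_{TV}\le s$, Corollary 1 and Theorem 3 of [ARZ24] give
$$\Phi_s(P)\ge\kappa(P,K)\Phi_s(G_\mu)-\frac{\mu(K^c)}s,\qquad \Phi_s(G_\mu)\ge\Phi_{s-\delta}(G_\pi)-\frac{4\delta}s.\tag{1}$$
For a target with a density, a set of mass $1/2$ that depends on one block shows that the GS has $s$-conductance at most $1/(2d)$. Hence (1) needs errors of order $s/d$.

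An *MwG scheme* is a family of proposal kernels $Q_i$, where $Q_i$ changes only block $i$. The proposals may depend on the whole current state, and they are held fixed when the target changes. On a target $\mu$, the Metropolis–Hastings rule gives $P_\mu=d^{-1}\sum_iP_{\mu,i}$, where
$$\mu(dx)P_{\mu,i}(x,dy)=\mu(dx)Q_i(x,dy)\wedge\mu(dy)Q_i(y,dx)\quad\text{on }\{x\ne y\}.\tag{2}$$

Theorems 2–4 use the following assumption on the reference target $\pi$.

**(S)** The density of $\pi$ is proportional to $e^{-U}$ with $U\in C^2(\mathcal X)$. There are $L>0$ and $h\in(0,1]$ such that $\|\nabla^2U\|_{op}\le L$ and, for all bounded Lipschitz $\psi$,
$$\int|\nabla\psi|\,d\pi\ge h\sqrt L\,\inf_{a\in\mathbb R}\int|\psi-a|\,d\pi .$$

Thus $h$ bounds from below the Cheeger constant of $\pi$ divided by $\sqrt L$. If $mI\preceq\nabla^2U\preceq LI$ with $m>0$, the isoperimetric inequality of [BL96] gives (S) with $h=\frac12\sqrt{m/L}$.

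## 3 Perturbations of Metropolis-within-Gibbs schemes

We call a scheme *$\varepsilon$-exact for $\pi$* if, for every $i$ and almost every fibre, with $\nu=\pi_i(\cdot\mid x_{-i})$,
$$(1-\varepsilon)\,\nu(S)\nu(S^c)\le P_{\pi,i}^{x_{-i}}(\partial S)\le\nu(S)\nu(S^c)\qquad\text{for all }S.\tag{3}$$
The right-hand side is the flux of an exact draw, so (3) implies $\Phi_s(P_\pi)\ge(1-\varepsilon)\Phi_s(G_\pi)$. This is the comparison on which [ARZ24, Theorem 1] rests. Its proof shows that positive semi-definite updates satisfy (3) with $\varepsilon=1-\kappa(P_\pi,\mathcal X)$.

### 3.1 Fragile schemes for every target

**Theorem 1.** *Let $\pi$ have a Lebesgue density, let $d\ge2$, and let $\varepsilon\in(0,1)$.*

*(a) If $\varepsilon d\ge20$, there are an $\varepsilon$-exact scheme for $\pi$ and a set $B$ with*
$$\pi(B)\le\frac5{\varepsilon d}$$
*such that, for $\mu=\pi(\cdot\mid B^c)$, some set $A$ has $\mu(A)=1/2$ and $P_\mu(\partial A)=0$.*

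*(b) If $\varepsilon^2d\ge80$, the same holds with $\pi(B)\le20/(\varepsilon^2d)$ and with the additional property that each $P_{\pi,i}^{x_{-i}}$ has spectrum in $[0,\varepsilon]$ on mean-zero functions.*

*(c) For every $s$, there is a set $B$ with $\pi(B)\le d^{-1/2}$ such that every coordinate-wise kernel for $\pi(\cdot\mid B^c)$ has zero $s$-conductance.*

In each case the perturbed target is at total variation distance $\pi(B)$ from $\pi$. Part (c) is a version of [Fer23, Theorem 1.4] for densities, and we include a short proof.

In (a) and (b), each block has a rare set of values, with probability of order $1/d$. The set $A$ is the event that no block takes a rare value. The proposals enter and leave the rare values only through a set $B$, whose conditional mass on a typical fibre is of order $1/(\varepsilon d)$ in (a). This detour changes each flux by a fraction at most $\varepsilon$. The same $B$ serves all $d$ directions, so its mass is paid for only once.

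**Remark 1.** Zeros of the density are not essential. By (2), the flux is continuous in the target with respect to total variation. Hence $(1-t)\mu+t\pi$ has arbitrarily small $s$-conductance for small $t>0$.

### 3.2 A matching bound for smooth targets

**Theorem 2.** *Let $\pi$ satisfy (S), and consider an $\varepsilon$-exact scheme for $\pi$ with $\varepsilon\in[0,1)$. Let $\mu\ll\pi$ and $\delta=\|\mu-\pi\|_{TV}$. For every $\theta$ with $\max\{\varepsilon,d^{-1/2}\}\le\theta\le1$,*
$$\Phi_s(P_\mu)\ge\frac{\theta}{1200\,d}\Big((1-\varepsilon)h-\frac{5000\,\theta d\,\delta}{s}\Big).$$

Let $\delta_s^*(\pi,\varepsilon)$ be the infimum of $\|\mu-\pi\|_{TV}$ over all $\mu\ll\pi$ such that $\Phi_s(P_\mu)=0$ for some scheme that is $\varepsilon$-exact for $\pi$.

**Corollary 1.** *If $\pi$ satisfies (S), $d\ge16$ and $\varepsilon\in[0,1)$, then*
$$\frac{(1-\varepsilon)\,s\,h}{5000\max\{\sqrt d,\varepsilon d\}}\le\delta^*_s(\pi,\varepsilon)\le\frac5{\max\{\sqrt d,\varepsilon d\}}.$$

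Both bounds hold for each individual target. For fixed $s$ and $h$, any fixed accuracy $\varepsilon\in(0,1)$ gives a threshold of order $1/d$. The largest possible order, $d^{-1/2}$, is reached exactly when $\varepsilon=O(d^{-1/2})$.

**Remark 2.** Theorem 1(b) shows that the general perturbation bound [ARZ24, Theorem 2] has the right order within MwG schemes, even for $\pi=N(0,I_d)$. In our construction, $P_\mu$ and $P_\pi$ differ only when a proposal falls in $B$. From any start dominated by $\mu/s$, this has probability at most $\delta/(s(1-\delta))$, so the error in that theorem is at most $4\delta/s$. For fixed $\varepsilon$ and $s$, this error is $O(1/d)$, and the conductance does fall from order $1/d$ to zero.

## 4 Conditional conductance outside an exceptional set

We now control the updates under the actual target $\mu$, as in condition (C) of [ARZ24]. No regularity of $\mu$ is required.

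**Theorem 3.** *Let $\pi$ satisfy (S). Let $P$ be a coordinate-wise kernel for any $\mu$, let $K\subseteq\mathcal X$, and set $\eta=\|\mu-\pi\|_{TV}+\mu(K^c)$. Then*
$$\Phi_s(P)\ge\kappa(P,K)\Big(\frac h{300\,d}-\frac{8\eta}{s\sqrt d}\Big).$$

When $h$ is bounded below, the leading term has the same order as in (1), and both errors are smaller by a factor of order $\sqrt d$. The bound is positive for $\eta<sh/(2400\sqrt d)$. For fixed $s$, neither error can be allowed a larger order.

**Proposition 2.** *For every $d\ge3$ and $h\in(0,1/2]$, there are a Gaussian $\pi$ on $\mathbb R^d$ satisfying (S) and a set $K$ with $\pi(K^c)\le10h/\sqrt d$ such that the following hold for all $s$.*

*(a) Some positive semi-definite coordinate-wise kernel $P$ for $\pi$ has $\kappa(P,K)\ge1/2$ and $\Phi_s(P)=0$.*

*(b) The GS for $\pi(\cdot\mid K)$ has zero $s$-conductance.*

The argument for Theorem 3 also gives warm-start mixing in a number of updates linear in $d$.

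**Corollary 2.** *In the setting of Theorem 3, let $P$ be positive semi-definite and $\kappa=\kappa(P,K)>0$. There is a universal constant $C$ such that, for every starting law $\nu\le M\mu$ and every $t\ge0$,*
$$\|\nu P^t-\mu\|_{TV}^2\le M\exp\Big(-\frac{\kappa^2h^2t}{Cd}\Big)+\frac{CM^2\sqrt d\,\eta}{h^2}.$$

**Remark 3.** Suppose a posterior based on $N$ observations has $\eta$ of order $d/\sqrt N$ relative to a well-conditioned Gaussian. The errors in (1) are negligible when $N\gg d^4$. Those in Theorem 3 and Corollary 2 are negligible when $N\gg d^3$.

## 5 Auxiliary results on isoperimetry

Let $f,b,c_1,\dots,c_d:\mathcal X\to[0,1]$, where $c_i$ does not depend on $x_i$. For a probability measure $\nu$, define
$$\mathcal D_\nu(f)=\sum_{i=1}^d\int(f-c_i)^2(1-b)\,d\nu .$$
The function $b$ describes mass that has been deleted. Restoring it separately in each summand would cost $d\,\nu(b)$. The next two results reduce this cost to order $\sqrt d\,\nu(b)$. They hold for every choice of $b$ and $c_1,\dots,c_d$.

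**Lemma 1.** *Let $\nu\propto e^{-U}$, with $U\in C^2$ and $mI\preceq\nabla^2U\preceq\frac54mI$ for some $m>0$. Then*
$$\operatorname{Var}_\nu f\le10\,\mathcal D_\nu(f)+72\sqrt d\,\nu(b).$$

Every target with bounded Hessian is a mixture of such measures. This removes the convexity assumption.

**Theorem 4.** *If $\pi$ satisfies (S), then for every set $A$ and every $f:\mathcal X\to[0,1]$,*
$$h\min\{\pi(A),\pi(A^c)\}\le300\,\mathcal D_\pi(1_A)+2160\sqrt d\,\pi(b),\tag{4}$$
$$h^2\operatorname{Var}_\pi f\le1800\big(10\,\mathcal D_\pi(f)+72\sqrt d\,\pi(b)\big).\tag{5}$$

**Remark 4.** Suppose that no fibre meets both $S_1$ and $S_2$, and let $S_3$ be the complement of their union. Taking $A=S_1$, $b=1_{S_3}$ and $c_i=1\{\pi_i(S_1\mid x_{-i})>0\}$ makes $\mathcal D_\pi(1_A)=0$. Therefore
$$\pi(S_3)\ge\frac h{2160\sqrt d}\min\{\pi(S_1),\pi(S_2)\}.$$
This extends the order $d^{-1/2}$, found for product measures in [Fer23], to all targets satisfying (S).

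## 6 Discussion

Conditional conductance transfers the conductance of the GS to an MwG scheme, but it does not transfer the stability of the GS under changes of the target. The order of the steps in [ARZ24] therefore matters when there are many blocks. Under (S), perturbing the GS first and then checking the updates on the true posterior tolerates errors of order $d^{-1/2}$. Checking the updates only on the limit tolerates errors of order $1/d$ in the worst case.

Some questions remain open. The proposals in Theorem 1 are built for the purpose, and the ordinary random walk in Proposition 1 has a discrete target. We do not determine the threshold for random walk updates with a fixed step size under (S). Within positive semi-definite schemes, our bounds match for fixed $\varepsilon$, but leave a gap between $\varepsilon d$ and $\varepsilon^2d$ as $\varepsilon\to0$. Finally, we do not know whether the prefactor $\theta$ in Theorem 2 is needed.

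## References

- [ALO20] N. Anari, K. Liu, S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*, 2020.
- [ALPW24] C. Andrieu, A. Lee, S. Power, A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains. *Ann. Appl. Probab.* 34, 2024.
- [ALZ24] F. Ascolani, H. Lavenant, G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
- [ARZ24] F. Ascolani, G. O. Roberts, G. Zanella. Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.
- [AZ24] F. Ascolani, G. Zanella. Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.*, 2024. arXiv:2304.06993.
- [BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- [BL96] D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 1996.
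- [BrL76] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
- [CCZ26] Z. Chen, Z. Chen, X. Zhang. Discrete isoperimetric inequalities via curvature. arXiv:2609.24687.
- [EKLM22] R. Eldan, G. Kindler, N. Lifshitz, D. Minzer. Isoperimetric inequalities made simpler. arXiv:2204.06686.
- [Fer23] M. Fernandez V. On the $\ell_0$ isoperimetric coefficient for measurable sets. arXiv:2312.00015.
- [Fer26] M. Fernandez V. Improved $\ell_0$-isoperimetry for convex bodies via mass transport. arXiv:2608.27854.
- [GDK25] A. Goyal, G. Deligiannidis, N. Kantas. Mixing time bounds for the Gibbs sampler under isoperimetry. arXiv:2506.22258.
- [KJQ26] Y. Kwon, G. Jones, Q. Qin. Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.
- [KMS18] S. Khot, D. Minzer, M. Safra. On monotonicity testing and Boolean isoperimetric-type theorems. *SIAM J. Comput.* 47, 2018.
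- [KV26] Y. Kook, S. S. Vempala. Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878.
- [LLS23] N. Lin, Y. Liu, A. Smith. Perturbation analysis of Markov chain Monte Carlo for graphical models. arXiv:2312.14246.
- [LST21] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- [LY93] S. L. Lu, H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Comm. Math. Phys.* 156, 1993.
- [QJW25] Q. Qin, N. Ju, G. Wang. Spectral gap bounds for reversible hybrid Gibbs chains. *Ann. Statist.* 53, 2025.
- [SZ25] C. Secchi, G. Zanella. Spectral gap of Metropolis-within-Gibbs under log-concavity. arXiv:2509.26175.
- [Tal93] M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.* 3, 1993.
- [Wad24] N. S. Wadia. A mixing time bound for Gibbs sampling from log-smooth log-concave distributions. arXiv:2412.17899.

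## Appendix A Additional examples

### A.1 The improvement for the Gibbs sampler needs an assumption

Let $\pi$ be uniform on $\{0,e_1,\dots,e_d\}$, with $d$ even. A set $A$ not containing $0$ has flux $\pi(A)/(2d)$, and flux is unchanged by taking complements. Hence $\Phi_0(G_\pi)=1/(2d)$. Removing the origin costs $1/(d+1)$ in total variation and turns the GS into the identity. The order of the second error in (1) is therefore optimal for general targets.

### A.2 The leading term in Theorem 3

Let $d\ge2$, $h\le1/2$, $\Lambda=(2h)^{-2}$ and $a^2=(\Lambda-1)/2$. With $\xi,Z_1,\dots,Z_d$ independent standard normals, put $X_i=Z_i+a\xi$ for $i\le2$ and $X_i=Z_i$ otherwise. The law $\pi$ of $X$ has condition number $\Lambda$, so it satisfies (S).

Only the first update can leave $A=\{x_1>0\}$. Its flux is
$$\mathbb E\operatorname{Var}(1_A\mid X_{-1})\le\Pr(X_1X_2<0)\le\tfrac12(1+a^2)^{-1/2}\le\sqrt2\,h,$$
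where we used (8) below. Thus $\Phi_s(G_\pi)\le3h/d$.

## Appendix B Proofs

The proofs of Lemma 1 and Theorem 4, in B.8 and B.9, use none of the other results.

### B.1 Proof of Proposition 1

A fibre with more than one support point is either $\{-e_i,0,e_i\}$, with equal weights, or $\{-e_j,-e_j-e_i\}$, with weights $1$ and $1/d$. On these fibres, a nonempty set of conditional mass at most $1/2$ is a single point, which is left with probability at least $1/4$. This bounds $\kappa$.

The total weight is $(5d+1)/2\le3d$. Once the origin is removed, each $e_i$ is absorbing. The set $\{e_1,\dots,e_d\}$ then has mass $2d/(5d-1)\in(2/5,1/2]$, which proves the last claim.

Now fix any $\mu$ and $A$, and let $\delta=\|\mu-\pi\|_{TV}$. Let $c_i(x_{-i})\in\{0,1\}$ be a most likely value of $1_A$ under $\mu_i(\cdot\mid x_{-i})$. Since $\min\{p,1-p\}\le2p(1-p)$, the set $E=\bigcup_i\{1_A\ne c_i\}$ satisfies
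$$\pi(E)\le\mu(E)+\delta\le2d\,G_\mu(\partial A)+\delta .$$
Two points of $E^c$ on a common fibre have the same value of $1_A$.

Draw $X\sim\pi$. Choose $I$ uniformly among the nonzero coordinates of $X$, or among all coordinates if $X=0$. Let $(X',I')$ be an independent copy. Consider the path
$$X,\quad-e_I,\quad-e_I-e_{I'},\quad-e_{I'},\quad X',$$
omitting the middle point if $I=I'$. Consecutive points share a fibre. The indices $I,I'$ are independent and uniform, so the laws of the five points are dominated by $\pi,3\pi,6\pi,3\pi,\pi$ respectively.

If $1_A(X)\ne1_A(X')$, the path meets $E$. Hence $2\pi(A)\pi(A^c)\le14\pi(E)$. For $\mu(A)\le1/2$ we obtain
$$\mu(A)-\delta\le\min\{\pi(A),\pi(A^c)\}\le28d\,G_\mu(\partial A)+14\delta.$$
Divide by $\mu(A)>s$ to conclude. ∎

### B.2 Proof of Theorem 1

We first construct the update on one fibre.

**Lemma 2.** *Let $S_1,S_2,H$ partition a probability space with law $\nu$, and call their masses $p,q,\beta$. Suppose that $\varepsilon\in(0,1)$, $\beta>0$ and $p\le\varepsilon\beta/4$. There is a $\nu$-reversible kernel $Q$ that satisfies the bounds in (3) and has no flux between $S_1$ and $S_2$. If $p\le\varepsilon^2\beta/16$, its spectrum on mean-zero functions lies in $[0,\varepsilon]$.*

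*Proof.* If $q=0$, use an exact draw. Otherwise define the mean-zero functions
$$u=1_{S_1}-\frac pq1_{S_2},\qquad v=\frac q\beta1_H-1_{S_2},$$
and set $k(x,y)=1+u(x)v(y)+v(x)u(y)$.

This symmetric function equals $0$ between $S_1$ and $S_2$, equals $1-p/\beta\ge0$ between $H$ and $S_2$, and is at least $1$ elsewhere. It integrates to one in each variable. Thus $Q_0(x,dy)=k(x,y)\nu(dy)$ is a reversible Markov kernel, and
$$Q_0(\partial S)=\nu(S)\nu(S^c)-2\,\nu(u1_S)\,\nu(v1_S).$$

The positive and negative parts of $u$ both integrate to $p$, so $|\nu(u1_S)|\le p$. The oscillation of $v$ is at most $1/\beta$, so
$$|\nu(v1_S)|=\Big|\int_S\int_{S^c}\big(v(x)-v(y)\big)\,\nu(dy)\,\nu(dx)\Big|\le\frac{\nu(S)\nu(S^c)}\beta .$$
Hence $Q_0(\partial S)$ lies within a factor $1\pm\varepsilon/2$ of $\nu(S)\nu(S^c)$. The kernel $Q=(1-\frac\varepsilon2)Q_0+\frac\varepsilon2I$ therefore satisfies the bounds in (3).

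Finally, $\|u\|_2^2\le p/q$ and $\|v\|_2^2\le q/\beta$. The norm of $Q_0$ on mean-zero functions is thus at most $2\sqrt{p/\beta}$. If $p\le\varepsilon^2\beta/16$, this is at most $\varepsilon/2$, which gives the spectral claim. ∎

**Almost uniform labels.** For a positive integer $\ell$, let $T_i\in[0,1)$ be the fractional part of $\ell$ times the first coordinate of $x_i$.

If a real random variable has density $g$, the fractional part of $\ell$ times that variable has density $t\mapsto\ell^{-1}\sum_{j\in\mathbb Z}g((t+j)/\ell)$. This tends to $1$ in $L^1[0,1]$ as $\ell\to\infty$. For continuous, compactly supported $g$, this is convergence of Riemann sums. The general case follows because the map applied to $g$ is an $L^1$ contraction.

Let $\zeta_i(x_{-i})$ be the total variation distance between the uniform law and the conditional law of $T_i$ given $x_{-i}$ under $\pi$. By dominated convergence, $\pi(\zeta_i)\to0$. Since $T_1,\dots,T_{i-1}$ are functions of $x_{-i}$, the law of $(T_1,\dots,T_d)$ is within $\sum_i\pi(\zeta_i)\to0$ of the uniform law on $[0,1)^d$.

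Call a fibre in direction $i$ *regular* if $\zeta_i\le1/(10d)$. The union $B_1$ of all irregular fibres satisfies $\pi(B_1)\to0$.

**Parts (a) and (b).** Set $\rho=\varepsilon/4$ for (a) and $\rho=\varepsilon^2/16$ for (b). In both cases $\rho d\ge5$. Define
$$B_0=\Big\{\Big(\sum_iT_i\Big)\bmod1<\frac{6}{5\rho d}\Big\},\qquad B=B_0\cup B_1,\qquad A_\alpha=\{\min_iT_i\ge\alpha\}.$$
Since $(1-1/d)^d<3/8$, we can fix $\ell$ so large that
$$\pi(B)\le\frac5{4\rho d}\le\frac14,\qquad\pi(A_{1/d})<\frac38 .$$
The first inequality is the required bound on $\pi(B)$.

Let $\mu=\pi(\cdot\mid B^c)$. The map $\alpha\mapsto\mu(A_\alpha)$ is continuous, equals $1$ at $0$, and is below $1/2$ at $1/d$. Choose $\alpha\le1/d$ such that $A=A_\alpha$ has $\mu(A)=1/2$.

On a regular fibre in direction $i$, use the partition
$$H=B_0,\qquad S_1=\{T_i<\alpha\}\setminus B_0,\qquad S_2=\{T_i\ge\alpha\}\setminus B_0 .$$
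On this fibre, $B_0$ is the event that $T_i$ lies in an arc of length $6/(5\rho d)$ modulo $1$. Therefore
$$p\le\frac{11}{10d},\qquad\beta\ge\frac6{5\rho d}-\frac1{10d}\ge\frac{11}{10\rho d}.$$
So $p\le\rho\beta$, and we take the kernel of Lemma 2 as the proposal. On irregular fibres we propose an exact draw from $\pi_i(\cdot\mid x_{-i})$. The explicit formulas are measurable in $x_{-i}$.

The proposals are $\pi$-reversible, so $P_{\pi,i}=Q_i$. The scheme thus has the required properties under $\pi$.

By (2), the off-diagonal flux under $\mu$ is proportional to $\pi(dx)Q_i(x,dy)$ restricted to $B^c\times B^c$. Two points of $B^c$ can share only a regular fibre. If exactly one of them is in $A$, then one is in $S_1$ and the other is in $S_2$. Such pairs carry no flux, so $P_\mu(\partial A)=0$.

**Part (c).** Let $r=\lfloor d/2\rfloor$ and $\Sigma=\sum_{i\le2r}\operatorname{sign}(T_i-\frac12)$, with $\operatorname{sign}(0)=1$. Take $B=\{\Sigma=0\}$. As $\ell\to\infty$,
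$$\pi(B)\to\binom{2r}r4^{-r}\le(3r+1)^{-1/2}<d^{-1/2}.$$
The conditional probabilities of $\{\Sigma>0\}$ and $\{\Sigma<0\}$ given $B^c$ both tend to $1/2$. Since $\Sigma$ is even and changes by at most $2$ along a fibre, no fibre meets both sets. For large $\ell$, the smaller one has mass in $(s,1/2]$ and zero flux. ∎

### B.3 Proof of Theorem 2

Let $B=\{d\mu/d\pi<1/2\}$, so that $\pi(B)\le2\delta$. By (2), the off-diagonal flux of $P_{\mu,i}$ on $B^c\times B^c$ is at least half that of $P_{\pi,i}$.

Fix $A$ with $s<\mu(A)\le1/2$. On a fibre in direction $i$, let $p,q,\beta$ be the masses of $A\setminus B$, $A^c\setminus B$ and $B$ under $\pi_i(\cdot\mid x_{-i})$. Put $g=p+q=1-\beta$. Let $F_i(x_{-i})$ be the flux of $P_{\pi,i}^{x_{-i}}$ from $A\setminus B$ to $A^c\setminus B$. Then
$$\pi(F_i)\le2P_{\mu,i}(\partial A).\tag{6}$$

By reversibility, $2F_i$ equals the flux out of $A\setminus B$, plus the flux out of $A^c\setminus B$, minus the flux out of $B$. Applying both sides of (3) gives
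$$2F_i\ge(1-\varepsilon)\big[p(1-p)+q(1-q)\big]-\beta g=2(1-\varepsilon)pq-\varepsilon\beta g .\tag{7}$$

Take $b=1_B$ and $c_i=p/g$, with $0/0=0$. The contribution of this fibre to $\mathcal D_\pi(1_A)$ is $pq/g$. We claim that
$$(1-\varepsilon)\frac{pq}g\le\frac{2F_i}\theta+\frac{\theta\beta}2 .$$
If $g\ge\theta/2$, this follows from (7) and $\varepsilon\le\theta$. If $g<\theta/2$, then $\beta>1/2$, and $pq/g\le g/4\le\theta\beta/4$.

Integrating over fibres, summing over $i$ and using (6), we get
$$(1-\varepsilon)\mathcal D_\pi(1_A)\le\frac{4d}\theta P_\mu(\partial A)+\theta d\,\delta .$$
Now apply (4), noting that $\min\{\pi(A),\pi(A^c)\}\ge\mu(A)-\delta$. This yields
$$(1-\varepsilon)h\,\mu(A)\le\frac{1200d}\theta P_\mu(\partial A)+\big(1+300\,\theta d+4320\sqrt d\big)\delta .$$
Since $1\le\sqrt d\le\theta d$, the last term is at most $5000\,\theta d\,\delta$. Divide by $\mu(A)>s$. ∎

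### B.4 Proof of Corollary 1

The lower bound is Theorem 2 with $\theta=\max\{\varepsilon,d^{-1/2}\}$.

Proposing from the conditionals of $\pi$ gives a scheme that is $\varepsilon$-exact for every $\varepsilon$. Hence Theorem 1(c) yields $\delta_s^*\le d^{-1/2}\le1/4$. If $\varepsilon d<20$, this implies $\varepsilon d\,\delta^*_s\le5$. If $\varepsilon d\ge20$, the same inequality follows from Theorem 1(a). ∎

### B.5 Proof of Theorem 3

Define $b$ by requiring $(1-b)\pi$ to be the restriction of $\pi\wedge\mu$ to $K$. Then $0\le b\le1$ and $\pi(b)\le\eta$. Fix $A$ with $s<\mu(A)\le1/2$, and set $c_i=\mu_i(A\mid x_{-i})$ and $\kappa=\kappa(P,K)$. We may assume $\kappa>0$.

On a fibre that meets $K$, the flux through $A$ is at least
$$\kappa\min\{c_i,1-c_i\}\ge\kappa\,c_i(1-c_i)\ge\kappa\int1_K(1_A-c_i)^2\,d\mu_i(\cdot\mid x_{-i}).$$
On any other fibre the last integral is zero, so it is again a lower bound for the flux. Integrating and summing gives $d\,P(\partial A)\ge\kappa\,\mathcal D_\pi(1_A)$. By (4),
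$$h\big(\mu(A)-\eta\big)\le\frac{300d}\kappa P(\partial A)+2160\sqrt d\,\eta .$$
The result follows from $\mu(A)>s$, $h\le1$ and $2161/300<8$. ∎

### B.6 Proof of Proposition 2

Let $p(t)$ be the standard normal distribution function. The square $[-|t|,|t|]^2$ contains the disc of radius $|t|$. Comparing their Gaussian measures gives $(2p(t)-1)^2\ge1-e^{-t^2/2}$, that is,
$$4p(t)\big(1-p(t)\big)\le e^{-t^2/2}.\tag{8}$$

Put $\Lambda=(2h)^{-2}$ and $a^2=(\Lambda-1)/d$. Let $\pi$ be the law of $X_i=Z_i+a\xi$, $i\le d$, with $\xi,Z_1,\dots,Z_d$ independent standard normals. Its covariance has eigenvalues $1$ and $\Lambda$, so (S) holds with the given $h$.

Let $r=\lfloor(d-1)/2\rfloor\ge d/4$, and define
$$\Sigma=\sum_{i\le2r+1}\operatorname{sign}(x_i),\qquad K=\{|\Sigma|\ne1\},\qquad A=\{\Sigma>0\}.$$
Condition on $\xi$, and use (8) together with $\binom{2r+1}r\le2\cdot4^r/\sqrt{3r}$. We find
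$$\pi(K^c)=\binom{2r+1}r\,\mathbb E\big[p(a\xi)^r(1-p(a\xi))^r\big]\le\frac2{\sqrt{3r(1+ra^2)}}\le\frac5{\sqrt{\Lambda d}}=\frac{10h}{\sqrt d}.$$

A fibre meets both $A$ and $A^c$ only if its direction is some $i\le2r+1$ and the other $2r$ signs sum to zero. Every such fibre is contained in $K^c$.

For (a), let $P$ stay put on these fibres and draw exactly on all others. Then $\kappa(P,K)\ge1/2$ and $P(\partial A)=0$. For (b), these fibres have no mass under $\pi(\cdot\mid K)$, so the GS has no flux through $A$. By symmetry, $A$ has mass $1/2$ under both targets. ∎

### B.7 Proof of Corollary 2

We use Cheeger's inequality in the following form [ALPW24, Lemma 5]. A $\nu$-reversible kernel $T$ satisfies
$$\mathcal E_T(f):=\langle f,(I-T)f\rangle_\nu\ge\tfrac12\Phi_0(T)^2\operatorname{Var}_\nu f.\tag{9}$$

Let $0\le f\le1$. Choose $b$ as in B.5, and let $c_i$ be the conditional mean of $f$ given $x_{-i}$ under $\mu$. Applying (9) on the fibres that meet $K$ gives $\mathcal D_\pi(f)\le2d\,\kappa^{-2}\mathcal E_P(f)$. Also,
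$$\operatorname{Var}_\mu f\le\int\big(f-\pi(f)\big)^2d\mu\le\operatorname{Var}_\pi f+\eta.$$
With $C=130000$, inequality (5) therefore gives
$$\operatorname{Var}_\mu f\le\lambda^{-1}\mathcal E_P(f)+\omega,\qquad\lambda=\frac{\kappa^2h^2}{Cd},\quad\omega=\frac{C\sqrt d\,\eta}{h^2}.$$

Apply this to $f_t=M^{-1}\,d(\nu P^t)/d\mu$, which takes values in $[0,1]$ and satisfies $f_{t+1}=Pf_t$. Positive semi-definiteness gives $I-P^2\succeq I-P$, so
$$\operatorname{Var}_\mu f_t-\operatorname{Var}_\mu f_{t+1}\ge\mathcal E_P(f_t)\ge\lambda\big(\operatorname{Var}_\mu f_t-\omega\big).$$
Since $\operatorname{Var}_\mu f_0\le1/M$, iteration gives $\operatorname{Var}_\mu f_t\le e^{-\lambda t}/M+\omega$. Finally, $\|\nu P^t-\mu\|_{TV}^2\le M^2\operatorname{Var}_\mu f_t$. ∎

### B.8 Proof of Lemma 1

By scaling, take $m=1$. Convolving $U$ with a Gaussian of vanishing variance preserves the Hessian bounds and changes $U$ by a uniformly vanishing amount. The functions $f,b,c_i$ are bounded, so we may assume that $U$ is smooth with bounded derivatives of every order at least two.

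We use four standard facts about a probability measure proportional to $e^{-W}$, where $W$ is smooth and $I\preceq\nabla^2W\preceq\frac54I$. Write $\mathcal L_W\phi=\nabla W\cdot\nabla\phi-\Delta\phi$.

- **(F1)** For locally Lipschitz $\psi\in L^2$, we have $\operatorname{Var}\psi\le\mathbb E|\nabla\psi|^2$ [BrL76].
- **(F2)** Every marginal has a potential with Hessian at least $I$. This follows from the preservation of log-concavity under marginalization [BrL76].
- **(F3)** For smooth $\phi$ with bounded derivatives, integration by parts gives
$$\mathbb E(\mathcal L_W\phi)^2=\mathbb E\|\nabla^2\phi\|_{HS}^2+\mathbb E\big[\nabla\phi^\top\nabla^2W\,\nabla\phi\big].$$
- **(F4)** The functions $\mathcal L_W\phi$, with $\phi\in C_c^\infty$, are dense among mean-zero functions in $L^2$. Indeed, $\mathcal L_W$ is essentially self-adjoint on $C_c^\infty$ [BGL14, Section 3.2], and the kernel of its closure consists of the constants.

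From now on, expectations are under $\nu$. Write
$$V=\operatorname{Var}f,\qquad D=\mathcal D_\nu(f),\qquad\beta=\nu(b),\qquad w^2=\sum_i\operatorname{Var}\big(\mathbb E[f\mid x_i]\big).$$
Steps 1–3 prove that, for $d\ge2$,
$$w^2\le\tfrac14V+7D+18\sqrt d\,\beta.\tag{10}$$
Step 4 deduces the lemma.

**Step 1: test functions.** Let $e^{-W_i}$ be the marginal density of $x_i$. Differentiation under the integral gives
$$\nabla W_i=\mathbb E[\nabla_iU\mid x_i],\qquad\nabla^2W_i=\mathbb E[\nabla_{ii}^2U\mid x_i]-\operatorname{Cov}(\nabla_iU\mid x_i).$$
Together with (F2), this shows that $I\preceq\nabla^2W_i\preceq\frac54I$. Thus $R=U-\sum_iW_i(x_i)$ satisfies
$$\|\nabla^2R\|_{op}\le\tfrac14,\qquad\mathbb E[\nabla_iR\mid x_i]=0 .$$
Applying (F1) to the conditional law given $x_i$, we obtain
$$\mathbb E\big[(a\cdot\nabla_iR)^2\mid x_i\big]\le|a|^2/16\qquad\text{for all }a\in\mathbb R^{n_i}.\tag{11}$$

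Take $\phi_i\in C_c^\infty(\mathbb R^{n_i})$ and define
$$g_i=\mathcal L_{W_i}\phi_i,\qquad r_i=\nabla\phi_i\cdot\nabla_iR,\qquad u_i=g_i+r_i=\nabla\phi_i\cdot\nabla_iU-\Delta\phi_i .$$
Normalize so that $\sum_i\mathbb Eg_i^2=1$. All these functions have mean zero. Integration by parts in $x_i$ gives the stronger property
$$\mathbb E[u_i\mid x_{-i}]=0.\tag{12}$$

Set $\alpha_1^2=\sum_i\mathbb E|\nabla\phi_i|^2$ and $\alpha_2^2=\sum_i\mathbb E\|\nabla^2\phi_i\|_{HS}^2$. By (F3) for the marginals, $\alpha_1^2+\alpha_2^2\le1$. By (11) and the triangle inequality,
$$\sum_i\mathbb Er_i^2\le\frac1{16},\qquad\Big(\sum_i\mathbb Eu_i^2\Big)^{1/2}\le\frac54.\tag{13}$$

**Step 2: variance bounds.** For any functions $\sigma_i:\mathcal X\to[-1,1]$, we have the pointwise identity
$$\sum_i\sigma_i\nabla r_i=\big(\sigma_i\nabla^2\phi_i\,\nabla_iR\big)_{i\le d}+\nabla^2R\,\big(\sigma_i\nabla\phi_i\big)_{i\le d}.$$
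The first vector has $L^2$ norm at most $\alpha_2/4$, by (11) applied to the rows of $\nabla^2\phi_i$. The second has $L^2$ norm at most $\alpha_1/4$. Take first $\sigma_i=1$ and then $\sigma_i=\operatorname{sign}(r_i)$, recalling that $\nabla|r_i|=\operatorname{sign}(r_i)\nabla r_i$ almost everywhere. Fact (F1) gives
$$\operatorname{Var}\Big(\sum_ir_i\Big)\le\frac18,\qquad\operatorname{Var}\Big(\sum_i|r_i|\Big)\le\frac18.\tag{14}$$

Next, $\sum_iu_i=\mathcal L_U\big(\sum_i\phi_i\big)$. By (F3), its second moment is at most $\alpha_2^2+\frac54\alpha_1^2\le\frac54$. Hence
$$\Big\|\sum_ig_i\Big\|_2\le\sqrt{5/4}+\sqrt{1/8}<\frac32.$$
By (F4) and homogeneity, all square-integrable functions $k_i(x_i)$ therefore satisfy
$$\operatorname{Var}\Big(\sum_ik_i\Big)\le\frac94\sum_i\operatorname{Var}k_i.\tag{15}$$

Let $Z=\sum_i(|g_i|+|r_i|)$. By Cauchy–Schwarz and (13), $\mathbb EZ\le\frac54\sqrt d$. By (14) and by (15) with $k_i=|g_i|$, the standard deviation of $Z$ is at most $2$. Since $\mathbb Eb^2\le\beta$,
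$$\mathbb E\Big[b\sum_i|u_i|\Big]\le\beta\,\mathbb EZ+\mathbb E\big[b(Z-\mathbb EZ)\big]\le\tfrac54\sqrt d\,\beta+2\sqrt\beta.\tag{16}$$

**Step 3: proof of (10).** By (12),
$$\mathbb E\Big[f\sum_ig_i\Big]=\sum_i\mathbb E\big[(f-c_i)u_i\big]-\operatorname{Cov}\Big(f,\sum_ir_i\Big).$$
Split each summand on the right using $1=(1-b)+b$. The parts with $1-b$ sum to at most $\frac54\sqrt D$, by Cauchy–Schwarz and (13). The parts with $b$ are bounded by (16), since $|f-c_i|\le1$. The covariance is at most $\sqrt{V/8}$ in absolute value, by (14).

By (F4), the supremum of the left-hand side over normalized $(g_i)$ equals $w$. Consequently
$$w\le J+\tfrac54\sqrt d\,\beta,\qquad J=\tfrac54\sqrt D+2\sqrt\beta+\sqrt{V/8}.$$
The same supremum, together with (15), gives $w\le\frac32\sqrt V\le\frac34$. Thus $w^2\le wJ+\sqrt d\,\beta$. Using $wJ\le(w^2+J^2)/2$, we conclude that
$$w^2\le J^2+2\sqrt d\,\beta\le\tfrac14V+\tfrac{25}4D+16\beta+2\sqrt d\,\beta .$$
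This implies (10).

**Step 4: induction on $d$.** For $d=1$, the function $c_1$ is constant, and $V\le\mathbb E(f-c_1)^2\le D+\beta$.

Let $d\ge2$. The conditional law given $x_j$ has $d-1$ blocks and satisfies the same assumptions. Apply the induction hypothesis to it with the functions $c_i$, $i\ne j$. Integrating over $x_j$ and summing over $j$ gives
$$\sum_j\mathbb E\operatorname{Var}(f\mid x_j)\le10(d-1)D+72\,d\sqrt{d-1}\,\beta .$$
The left-hand side equals $dV-w^2$, and $d\sqrt{d-1}\le(d-\frac12)\sqrt d$. Adding (10) yields
$$\big(d-\tfrac14\big)V\le(10d-3)D+(72d-18)\sqrt d\,\beta\le\big(d-\tfrac14\big)\big(10D+72\sqrt d\,\beta\big).$$
This completes the induction. ∎

### B.9 Proof of Theorem 4

Let $X\sim\pi$ and $Y=X+Z/(3\sqrt L)$, where $Z$ is an independent standard Gaussian vector. Given $Y=y$, the potential of $X$ is $U(x)+\frac{9L}2|x-y|^2$. Its Hessian lies between $8LI$ and $10LI$. Apply Lemma 1 to each conditional law and average over $Y$ to get
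$$\mathbb E\operatorname{Var}\big(f(X)\mid Y\big)\le10\,\mathcal D_\pi(f)+72\sqrt d\,\pi(b).\tag{17}$$

The left-hand side is $\mathcal E_T(f)$ for the $\pi$-reversible kernel $Tf=\mathbb E\big[\mathbb E[f(X)\mid Y]\mid X\big]$. We bound the conductance of $T$ by a functional version of the usual overlap argument (see [ALPW24]).

Fix $A$. Let $p(y)=\Pr(X\in A\mid Y=y)$ and $v=T(\partial A)=\mathbb E[p(Y)(1-p(Y))]$. Define
$$\psi_0(x)=\mathbb E\,p\big(x+Z/(3\sqrt L)\big).$$
Then $\int|\psi_0-1_A|\,d\pi=2v$. Differentiating the Gaussian kernel gives
$$\nabla\psi_0(x)=3\sqrt L\;\mathbb E\Big[\Big(p\big(x+Z/(3\sqrt L)\big)-\tfrac12\Big)Z\Big].$$
Testing against unit vectors shows that $|\nabla\psi_0|\le\frac32\sqrt L$.

Let $\psi=\min\{1,(3\psi_0-1)_+\}$. Then $|\psi-1_A|\le\frac32|\psi_0-1_A|$. Almost everywhere,
$$|\nabla\psi|\le\tfrac92\sqrt L\;1\big\{\tfrac13\le\psi_0\le\tfrac23\big\}\le\tfrac{27}2\sqrt L\,|\psi_0-1_A| .$$
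Assumption (S) now gives
$$\min\{\pi(A),\pi(A^c)\}=\inf_a\int|1_A-a|\,d\pi\le3v+\frac{27v}h\le\frac{30v}h .$$

Combining this with (17) for $f=1_A$ proves (4). It also shows that $\Phi_0(T)\ge h/30$. By (9), $\mathcal E_T(f)\ge h^2\operatorname{Var}_\pi f/1800$, and (17) proves (5). ∎
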